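# On the Limits of Adjusting for Heavy-user Bias and Novelty in A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A short A/B test over-represents frequent users, and it observes them while the feature is still new. We find the exact asymptotic minimax error for the long-run effect when both problems are present. As in the model of Wang et al., a user visits independently each day with an unobserved probability $p$, whose density we take to be Lipschitz and almost everywhere positive. The mean effect at the $j$-th visit is only known to lie within $a(p)j^{-\gamma}$ of its limit, where $0<\gamma<2$, and a user's outcomes may be dependent. Let the test have $k\to\infty$ days and $N\gg k^{2\gamma}$ users per arm. The day-averaged jackknife of Wang et al. is never asymptotically minimax. The variant that deletes only the last day is asymptotically minimax, constant included, if and only if $\log N=o(k)$. For $N\ge 4^k$ the optimal error follows a square-root law: it is as if a user with $kp$ visits had made $k\sqrt p$. Larger samples do not improve the constant, and the base $4$ is sharp. For intermediate sample sizes, the constant is given by a constrained equilibrium problem.

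## 1 Introduction

An A/B test runs for days or weeks, while the decision it supports concerns the long run. Frequent users are more likely to enter the test, which causes *heavy-user bias*. Users also react differently to a feature on their first visits, which causes a *novelty effect*.

Wang, Gupta, Lu, Mahmoudzadeh and Liu [1] studied the first problem for effects that are constant in time. They showed that the bias of a $k$-day test is $O(k^{-1})$ and that a jackknife over days reduces it to $O(k^{-2})$. They also simulated an effect that decays with the number of visits, and named the joint action of such factors as their first direction for future work.

We determine how far any estimator can improve on theirs in this joint problem. Suppose that daily visit probabilities $p$ have a Lipschitz, almost everywhere positive density $f$, and that novelty at visit $j$ is at most $a(p)j^{-\gamma}$ with $0<\gamma<2$. Suppose each arm has $N\gg k^{2\gamma}$ users and $k^{-1}\log N\to\rho$. Under the model specified below, the minimax mean absolute error is

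$$
(1+o(1))\int_0^1 p\,a(p)\,\{k\Theta_\rho(p)\}^{-\gamma}f(p)\,dp .
$$

Here $k\Theta_\rho(p)$ is the latest visit whose effect can be recovered for users of activity $p$. It equals $kp$ when $\rho=0$, exceeds $kp$ when $\rho>0$, and equals $k\sqrt p$ when $\rho\ge\log4$.

For $\rho=0$ the bound is attained by deleting only the last day. Wang et al. mention this estimator, but replace it by an average over deleted days to reduce variance. We show that the averaging cancels the correction for novelty.

Section 2 reviews earlier work and fixes the assumptions. Section 3 analyzes the two jackknives, identifies $\Theta_\rho$ and proves the minimax result. Section 4 discusses its scope.

## 2 Preliminaries

### 2.1 Novelty and heavy-user bias

Suppose we want the effect at visit number $k/2$. Users with $p>1/2$ typically reach that visit. A user with $p=0.3$ rarely does, and is then hidden among many heavier users with the same visit count. We will see that signed weights on visit counts can still recover the contribution of such users from a large enough sample. As $k\to\infty$, this works for $p>1/4$ and fails for $p<1/4$.

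Novelty has been measured with staggered cohorts [2], difference-in-differences [3] and multi-cohort inference [4]. Sadeghi et al. [3] point out that users with many exposures are also the most engaged, which is the confounding we quantify. Basse, Ding and Toulis [5] give minimax designs for habituation effects within the experimental period. We know of no earlier sharp lower bound for the long-run effect under visit-driven novelty and unobserved activity.

The jackknife over sampling occasions goes back to Burnham and Overton [6]. Minimax rates for binomial mixing distributions, including regimes that depend on $\log N$ versus $k$, are due to Vinayak et al. [7] and Lee and Kennedy [8]. Our problem differs because an outcome at visit $j$ exists only for counts of at least $j$. We use the familiar duality between linear estimators and two-point lower bounds; see Polyanskiy and Wu [9].

The closest mathematical work concerns *incomplete polynomials*. Lorentz [10] proved that polynomials of degree $k$ that are bounded on $[0,1]$ and vanish to order $\theta k$ at $0$ tend to zero on $[0,\theta^2)$. Saff and Varga [11] and von Golitschek [12] proved that approximation is possible beyond $\theta^2$. Proposition 2 finds the threshold under an additional exponential bound on the Bernstein coefficients, which is what a finite sample imposes. To our knowledge this extension is new. Its proof uses the constrained equilibrium measures and discretization method of Rakhmanov [13] and Dragnev and Saff [14].

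### 2.2 Notations and assumptions

| Notation | Explanation |
|---|---|
| $k$, $N$ | number of days, and of observed users per arm |
| $Z$ | treatment indicator |
| $R(t)$, $Y(t)$ | visit indicator and outcome on day $t$ |
| $U(t)$, $S$ | $R(1)+\dots+R(t)$, and $S=U(k)$ |
| $V_j$, $c(t)$ | treatment effect at visit $j$, and control outcome on day $t$ |
| $b_{n,k}(p)$ | $\binom kn p^n(1-p)^{k-n}$ |
| $\pi_n$ | $P(S=n)$ in the whole population |

**Assumption 1 (sampling).** Users do not interfere, and treatment does not affect visits. The two arms are independent samples of $N$ i.i.d. users from the population conditioned on $S\ge1$. Only $Z$ and $\{R(t),Y(t)\}_{t\le k}$ are observed.

**Assumption 2 (activity).** Each user has an activity $p\sim f$, where $f$ is a fixed Lipschitz density on $[0,1]$ that is positive almost everywhere. Given $p$, the $R(t)$ are i.i.d. Bernoulli$(p)$.

**Assumption 3 (sample size).** Fix $\gamma\in(0,2)$. As $k\to\infty$, we have $Nk^{-2\gamma}\to\infty$ and $k^{-1}\log N\to\rho\in[0,\infty]$.

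**Remark 1.** Assumption 3 gives $\varepsilon_k:=N^{-1/2}+k^{-2}=o(k^{-\gamma})$, so ordinary sampling error is negligible. The limit $\rho$ always exists along a subsequence. Since $f$ is Lipschitz, both $\pi_0$ and $\pi_1$ equal $f(0)/(k+1)+O(k^{-2})$.

## 3 Methodology

### 3.1 Metric and point estimation

**Model 1 (heterogeneous users with novelty).** Fix a measurable $a:[0,1]\to[0,1]$ that is positive almost everywhere. Outcomes are

$$Y(t)=R(t)\{Z\,V_{U(t)}+c(t)\}.$$

Given $p$, the variables $(V_j)$ and $(c(t))$ are independent of the visits. Their joint law is arbitrary, subject to two conditions:

- $E(V_j^2\mid p)\le4$ and $E(c(t)^2\mid p)\le 4$.
- For some function $\tau$, the means $\tau_j(p)=E(V_j\mid p)$ satisfy $|\tau_j(p)-\tau(p)|\le a(p)j^{-\gamma}$ for all $j\ge1$.

The estimand is the long-run value of the scaled single average of [1],

$$\Delta=\int_0^1p\,\tau(p)f(p)\,dp .$$

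The risk $\mathcal R(\hat\Delta)$ is the supremum of $E|\hat\Delta-\Delta|$ over Model 1, with $f,a,\gamma$ fixed. The minimax risk $\mathcal R^*$ is its infimum over all estimators, including those that know $f,a,\gamma$.

Let $\hat\Delta_{\rm scaled}$ be the difference between arms in mean outcome per observed user and day. Let $\hat\Delta_{(t)}$ be the same quantity after deleting day $t$ and the users seen only on that day, with empty means set to zero. Define

$$
\hat\Delta^{[t]}=k\hat\Delta_{\rm scaled}-(k-1)\hat\Delta_{(t)},\qquad
\hat\Delta_{\rm jack}=\frac1k\sum_{t=1}^k\hat\Delta^{[t]},\qquad
\hat\Delta_{\rm last}=\hat\Delta^{[k]} .
$$

The estimator proposed in [1] is $\hat\Delta_{\rm jack}$.

### 3.2 Bias of the jackknife

Put $C_0=\int_0^1a(p)p^{1-\gamma}f(p)\,dp$, which is finite and positive.

**Proposition 1.** Under Assumptions 1–3 and Model 1, $\mathcal R(\hat\Delta_{\rm last})\sim C_0k^{-\gamma}$, whereas

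$$
\mathcal R(\hat\Delta_{\rm jack})\sim
\begin{cases}
C_0k^{-\gamma}/(1-\gamma),&\gamma<1,\\
C_0k^{-1}\log k,&\gamma=1,\\
k^{-1}\left(\sum_{j\ge1}j^{-\gamma}\right)\int_0^1 af,&\gamma>1.
\end{cases}
$$

*Proof.* Let $D_t=E\{R(t)V_{U(t)}\}$ and $\bar D=k^{-1}\sum_{t\le k}D_t$. Write $X=O_1(\delta)$ if $E|X|=O(\delta)$ uniformly in $t$ and over Model 1.

In one arm, let $\bar Y_t$ be the mean outcome on day $t$ and $H=\sum_t\bar Y_t$. Let $q_t$ be the fraction of users seen only on day $t$. The arm's contribution $h_t$ to $\hat\Delta_{(t)}$ satisfies

$$(k-1)(1-q_t)h_t=H-\bar Y_t .$$

Its contribution to $\hat\Delta^{[t]}$ is therefore $\bar Y_t-(k-1)q_th_t$.

Given all visit indicators, every outcome has second moment at most $16$, so $|h_t|$ has conditional mean at most $4$. Also $\kappa:=Eq_t=\pi_1/\{k(1-\pi_0)\}=O(k^{-2})$ and $\operatorname{Var}q_t\le\kappa/N$. Hence $(k-1)(q_t-\kappa)h_t=O_1(N^{-1/2})$, and

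$$h_t=\frac{H-\bar Y_t}{k-1}+q_th_t=\frac{EH}{k}+O_1(k^{-1}+N^{-1/2}).$$

Now $(k-1)\kappa=\pi_0+O(k^{-2})$, and $E\bar Y_t$ differs between the arms by $D_t/(1-\pi_0)$. Thus

$$\hat\Delta^{[t]}=D_t+\frac{\pi_0}{1-\pi_0}(D_t-\bar D)+O_1(\varepsilon_k).\tag{1}$$

Model 1 gives

$$|D_t-\Delta|\le B_t:=\int_0^1 p\,a(p)\,E_p\{1+U(t-1)\}^{-\gamma}f(p)\,dp,$$

and $D_t-\Delta=B_t$ for all $t$ when $V_j=a(p)j^{-\gamma}$. For $U\sim{\rm Bin}(t-1,p)$,

$$E(1+U)^{-2}\le2E\{(U+1)(U+2)\}^{-1}\le2(tp)^{-2}.$$

So $\{t/(1+U)\}^\gamma$ is uniformly integrable for each $p>0$, and Jensen's inequality gives

$$\sum_{j=1}^tj^{-\gamma}b_{j-1,t-1}(p)=E(1+U)^{-\gamma}\le2(tp)^{-\gamma}.\tag{2}$$

By the law of large numbers and dominated convergence, $t^\gamma B_t\to C_0$. Also $\sum_{t\ge1}B_t=(\sum_jj^{-\gamma})\int af$, because almost every user eventually makes every visit. Hence $\bar B=k^{-1}\sum_{t\le k}B_t$ has the asymptotics claimed for $\hat\Delta_{\rm jack}$.

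Averaging (1) gives $\hat\Delta_{\rm jack}=\bar D+O_1(\varepsilon_k)$, which proves that claim. For $t=k$, the middle term of (1) is $O\{(B_k+\bar B)/k\}=o(k^{-\gamma})$, which proves the other. ∎

### 3.3 Recoverable visits

Let $\mathcal P_{m,k}$ be the real polynomials of degree at most $k$ that are divisible by $p^m$. These are exactly the sums $P=\sum_{n\ge m}\beta_nb_{n,k}$. For $P\in\mathcal P_{j,k}$, the weight $\beta_S$ vanishes on users without a $j$-th visit, and

$$E(\beta_SV_j)=\int_0^1P\,\tau_j f .\tag{3}$$

The cost in variance is governed by $\|P\|_{[k]}=\max_n|\beta_n|$. Vandermonde's identity and termwise integration give

$$\|P_1P_2\|_{[k+l]}\le\|P_1\|_{[k]}\|P_2\|_{[l]},\qquad \Big\|\int_0^pP\Big\|_{[k+1]}\le\|P\|_{[k]}.\tag{4}$$

Write $\|P\|_\infty$ for the maximum of $|P|$ on $[0,1]$. For $|t|\le1$, put

$$I(t)=\sup_\xi\,(t\xi-\log\cosh\xi)=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\}.$$

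**Lemma 1.** Let $\deg P\le k$, and write $P(\sin^2(\phi/2))=\sum_{|j|\le k}\hat P_je^{ij\phi}$.

(i) We have

$$|\hat P_j|\le\min\{\|P\|_\infty,\ e^{-kI(j/k)}\|P\|_{[k]}\},\qquad \|P\|_{[k]}\le(k+1)\sum_j|\hat P_j|e^{kI(j/k)} .$$

(ii) If $w$ is integrable and positive almost everywhere, then $\|P\|_\infty\le e^{o(k)}\int_0^1|P|w$, uniformly in $P$.

*Proof.* (i) For complex $z=\sin^2(\phi/2)$ we have $|z|+|1-z|=\cosh(\operatorname{Im}\phi)$. Hence $|P(z)|\le\|P\|_{[k]}\cosh^k(\operatorname{Im}\phi)$. The first bound follows by shifting the Fourier integral to a horizontal line and optimizing its height.

Let $M$ be the sum in the second bound. By the definition of $I$, we have $|P(z)|\le M(|z|+|1-z|)^k$ on $\mathbb C$. Substituting $z=u/(1+u)$ gives $|\sum_n\beta_n\binom knu^n|\le M(1+|u|)^k$. Cauchy's estimate yields $|\beta_n|b_{n,k}(y)\le M$ for all $y\in(0,1)$. Integrate over $y$.

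(ii) The Remez inequality [15] implies that if $|P|\le1$ outside a subset of $[0,1]$ of measure at most $s<1$, then $\|P\|_\infty\le L_s^k$, where $L_s=(1+\sqrt s)/(1-\sqrt s)$. Thus any $P$ satisfies $|P|\ge\frac12L_s^{-k}\|P\|_\infty$ on a set of measure at least $s$. The integral of $w$ over such sets has a positive lower bound depending only on $s$ and $w$. Let $k\to\infty$ and then $s\to0$. ∎

We now define the threshold. For $\rho>0$ and $0<\theta<1$, put $Q=(I-\rho/2)_+$. Its zero set is $[-\alpha,\alpha]$, where $I(\alpha)=\min(\rho/2,\log2)$. Minimize

$$\iint\log\frac1{|s-t|}\,v(s)v(t)\,ds\,dt+2\int Qv\tag{5}$$

over functions $0\le v\le1$ on $[-1,1]$ with $\int v=2\theta$.

We use the following result of Rakhmanov and of Dragnev and Saff [13, 14]. The minimizer exists and is unique. It is the only admissible $v$ for which, with some constant $\ell$, the function $g(z)=\int\log|z-t|\,v(t)\,dt-\ell$ satisfies

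$$g\ge Q\ \text{ on }\Sigma:=\operatorname{supp}(v\,dt),\qquad g\le Q\ \text{ on }\Sigma':=\operatorname{supp}((1-v)\,dt).\tag{6}$$

Here $\Sigma\cup\Sigma'=[-1,1]$. The function $g$ is continuous on $\mathbb C$ because $v$ is bounded, and $v$ is even by uniqueness.

**Lemma 2.** We have $g\ge0$, $g(0)=0$ and $0\in\Sigma$. The density $v$ has a continuous version near $0$. The number $\phi_*=\pi v(0)$ lies in $(0,\pi)$, and

$$\lim_{\eta\downarrow0}\frac{g(i\eta)}\eta=\lim_{\eta\downarrow0}\ \inf_{t\in\mathbb R}\frac{g(t+i\eta)}\eta=\phi_* .$$

*Proof.* The function $g$ is nonnegative on $\Sigma$, harmonic elsewhere, and tends to infinity at infinity. So $g>0$ off $\Sigma$. By (6), its zero set $\Lambda$ satisfies

$$\Sigma'\cap[-\alpha,\alpha]\subset\Lambda\subset\Sigma\cap[-\alpha,\alpha].$$

In particular $[-\alpha,\alpha]\subset\Sigma$. Since $\int_{-1}^1\log|t-s|\,ds=2I(t)-2$, on $[-1,1]$ we have

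$$g(t)-2I(t)=\text{const}-\int\log|t-s|\,\{1-v(s)\}\,ds .$$

This is convex on every interval that avoids $\Sigma'$.

If $g$ were positive on an interval with both endpoints in $\Lambda$, that interval would avoid $\Sigma'$. Then $g$ would be convex there, which is impossible. So $\Lambda$ is connected.

Suppose $t_1=\operatorname{dist}(0,\Sigma')>0$. Then $g-2I$ is even and convex on $[-t_1,t_1]$, and $2I-Q$ is strictly increasing on $[0,1]$. This gives $0\le(g-Q)(0)<(g-Q)(t_1)\le0$, a contradiction. Hence $0\in\Sigma'$. As $\Sigma'$ has no isolated points, $\Lambda=[-t_0,t_0]$ with $t_0>0$.

Poisson's formula holds for each $\log|z-t|$, and therefore for $g$:

$$\frac{g(t+i\eta)}\eta=\frac1\pi\int_{|s|\ge t_0}\frac{g(s)\,ds}{(s-t)^2+\eta^2}.$$

For $|t|\le t_0$ this tends to $K(t)=\pi^{-1}\int_{|s|\ge t_0}g(s)(s-t)^{-2}ds$. On the other hand, $\partial_\eta g(t+i\eta)$ is $\pi$ times the Poisson integral of $v$. Thus $\pi v=K$ almost everywhere on $(-t_0,t_0)$. On that interval $K$ is positive, even, strictly convex and at most $\pi$, so $0<K(0)<\pi$. Pairing $s$ with $-s$ shows that $K(t)\ge K(0)$ for all $|t|\le t_0$.

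Finally, suppose $\eta_n\to0$ and $g(t_n+i\eta_n)/\eta_n$ has a finite limit. A subsequence of $(t_n)$ converges to some $t\in\Lambda$. By Fatou's lemma, the limit is at least $K(t)\ge K(0)$. ∎

Define

$$x_\rho(\theta)=\sin^2(\phi_*/2)\quad(\rho>0),\qquad x_0(\theta)=\theta,$$

$$\Theta_\rho(p)=\sup\{\theta\in(0,1):x_\rho(\theta)<p\}\quad(0<p<1).$$

A *$(\theta,\rho)$-filter* is a sequence $A_k\in\mathcal P_{m_k,k}$ with

$$m_k\ge\theta k-o(k),\qquad 0\le A_k\le1\text{ on }[0,1],\qquad\|A_k\|_{[k]}\le e^{\rho k/2+o(k)}.$$

For $\rho=\infty$ the last condition is void, and we read $e^{-\rho k/2}$ as $0$.

**Proposition 2.** Let $0<\theta<1$, $0\le\rho\le\infty$ and $x=x_\rho(\theta)$.

(a) For each $0<y<x$ there is $\sigma>0$ such that, for large $k$, all $P\in\mathcal P_{m,k}$ with $m>\theta k$ satisfy

$$\max_{[0,y]}|P|\le e^{-\sigma k}\max\{\|P\|_\infty,\ e^{-\rho k/2}\|P\|_{[k]}\}.$$

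(b) Every $(\theta,\rho)$-filter tends to $0$ pointwise on $(0,x)$.

(c) Some $(\theta,\rho)$-filter tends to $1$ pointwise on $(x,1]$.

*Proof.* Part (b) follows from (a), applied to $p^lA_k$ with $l=o(k)$ chosen so that $m_k+l>\theta(k+l)$. For $\rho=0$, part (a) follows from Hoeffding's inequality, and $A_k=\sum_{n\ge\theta k}b_{n,k}$ proves (c). Assume from now on that $\rho>0$.

*Discretization.* Let $J$ consist of $0$ and those $\pm j$, $1\le j\le k$, for which

$$\Big\lfloor k\int_0^{j/k}v\Big\rfloor>\Big\lfloor k\int_0^{(j-1)/k}v\Big\rfloor .$$

Then $|J|=2\lfloor\theta k\rfloor+1$, and $k^{-1}\sum_{j\in J}\delta_{j/k}\to v\,dt$ weakly. For $|j|\le k$, the point $j/k$ is within $1/k$ of $\Sigma$ if $j\in J$, and within $1/k$ of $\Sigma'$ otherwise. Put

$$\omega(\zeta)=\zeta\prod_{j\in J\setminus\{0\}}(1-\zeta/j).$$

Since $g(0)=0$, we have

$$k^{-1}\log|\omega(\zeta)|=g(\zeta/k)+o(1).\tag{7}$$

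This holds uniformly for $\zeta/k$ in compact subsets of $\mathbb C\setminus\mathbb R$, and for integers $\zeta\in[-k,k]\setminus J$. It also holds uniformly for $\zeta\in J$ with $\omega'$ in place of $\omega$. Indeed, weak convergence handles the logarithmic kernel truncated at distance $\delta$. At an integer $\zeta$, the terms $k^{-1}\log(|\zeta-j|/k)$ with $0<|\zeta-j|\le\delta k$ total at most $2\int_0^\delta\log(1/t)\,dt$ in absolute value.

By (6) and the uniform continuity of $g-Q$, for $|j|\le k$ we obtain

$$|\omega(j)|\le e^{kQ(j/k)+o(k)}\ \ (j\notin J),\qquad|\omega'(j)|\ge e^{kQ(j/k)-o(k)}\ \ (j\in J).\tag{8}$$

*Proof of (a).* Normalize the maximum on the right to $1$. Lemma 1(i) gives $|\hat P_j|\le e^{-kQ(j/k)}$. As a function of $\phi$, $P(\sin^2(\phi/2))$ vanishes at $0$ to order at least $2m>|J|$. Hence $\sum_j\hat P_jL(j)=0$ for every polynomial $L$ of degree less than $|J|$.

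Fix $\phi\ge0$ and let $L$ interpolate $e^{i\zeta\phi}$ on $J$. Hermite's remainder formula gives, for any $\eta>0$,

$$P(\sin^2(\phi/2))=\sum_{j\notin J}\hat P_j\,\frac{\omega(j)}{2\pi i}\int_{\operatorname{Im}\zeta=-\eta k}\frac{e^{i\zeta\phi}\,d\zeta}{\omega(\zeta)(\zeta-j)} .$$

The contour may be closed upwards because $e^{i\zeta\phi}$ is bounded there.

By (8), $|\hat P_j\omega(j)|\le e^{o(k)}$. For $|\operatorname{Re}\zeta|\le2k$ we apply (7). On the two remaining rays, with $\zeta_0=2k-i\eta k$, we have $|\omega(\zeta)|\ge|\omega(\zeta_0)||\zeta/\zeta_0|$ and $|\zeta-j|\ge|\zeta|/2$. Their contribution to the integral is therefore $O(e^{\eta k\phi}/|\omega(\zeta_0)|)$. Altogether,

$$|P(\sin^2(\phi/2))|\le\exp\Big\{k\eta\phi-k\inf_tg(t+i\eta)+o(k)\Big\}.$$

The interval $[0,y]$ corresponds to $0\le\phi\le2\arcsin\sqrt y<\phi_*$. By Lemma 2, a small fixed $\eta$ proves (a).

*Proof of (c).* We may assume $\rho<\infty$, since $Q=0$ for all $\rho\ge\log4$. As $\omega'$ is even, the formula

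$$T(\sin^2(\phi/2))=\sum_{j\in J}\frac{e^{ij\phi}}{\omega'(j)}$$

defines a real polynomial $T$ of degree at most $k$. Expanding $1/\omega(\zeta)=\sum_{j\in J}\{\omega'(j)(\zeta-j)\}^{-1}$ at infinity gives $\sum_{j\in J} j^l/\omega'(j)=0$ for $l<2\lfloor\theta k\rfloor$. Thus $T\in\mathcal P_{\lfloor\theta k\rfloor,k}$. By (8), Lemma 1(i) and $I-Q\le\rho/2$,

$$\|T\|_\infty\le e^{o(k)},\qquad\|T\|_{[k]}\le e^{\rho k/2+o(k)} .$$

The same partial fractions give

$$\Big|\int_0^\infty e^{-\eta k\phi}\,T(\sin^2(\phi/2))\,d\phi\Big|=\frac1{|\omega(-i\eta k)|}=e^{-kg(i\eta)+o(k)} .$$

Fix $y\in(x,1)$ and put $\phi_1=2\arcsin\sqrt y>\phi_*$. For small $\eta$ we have $g(i\eta)<\eta\phi_1$, so the range $\phi>\phi_1$ is negligible. Hence $\max_{[0,y]}|T|\ge e^{-kg(i\eta)-o(k)}$. Letting $\eta\to0$ and applying Lemma 1(ii) on $[0,y]$, we get $\int_0^yT^2\ge e^{-o(k)}$.

We can therefore choose $\delta_k\to0$, with $\delta_k\ge k^{-1/2}$, such that $\|T\|_\infty\le e^{\delta_kk}$ and $\int_0^{x+\delta_k}T^2\ge e^{-\delta_kk}$. Put $n=\lceil\sqrt{\delta_k}\,k\rceil$ and

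$$A(p)=\frac{\int_0^pT(s)^2(1-s)^n\,ds}{\int_0^1T(s)^2(1-s)^n\,ds}.$$

Since $x<1$, the denominator is at least $e^{-\delta_kk}(1-x-\delta_k)^n=e^{-o(k)}$. For $p>x$,

$$0\le1-A(p)\le e^{3\delta_kk}\Big(\frac{1-p}{1-x-\delta_k}\Big)^n\to0 .$$

The polynomial $A$ has degree at most $d_k=2k+n+1\sim2k$ and vanishes to order at least $2\lfloor\theta k\rfloor$. By (4), $\|A\|_{[d_k]}\le e^{\rho k+o(k)}$. For each large degree $d$, use the largest $k$ with $d_k\le d$. This gives the required filter. ∎

**Lemma 3.** The threshold $x_\rho(\theta)$ is nondecreasing in $\theta$ and nonincreasing in $\rho$. For $0<p<1$:

(i) $\Theta_0(p)=p$, and $\Theta_\rho(p)=\sqrt p$ for $\rho\ge\log4$. In particular $p\le\Theta_\rho(p)\le\sqrt p$ for every $\rho$.

(ii) If $0<\rho<\log4$ and $\lambda=\rho/\log4$, then $\Theta_\rho(p)\ge(1-\lambda)p+\lambda\sqrt p$.

(iii) If $0<\rho<\log4$, then $\Theta_\rho(p)\sim\alpha\sqrt p$ as $p\to0$, where $\alpha\in(0,1)$ solves $I(\alpha)=\rho/2$.

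*Proof.* A filter remains a filter when $\theta$ decreases or $\rho$ increases. Monotonicity follows from Proposition 2(b) and (c).

(i) The case $\rho=0$ is the definition. For $Q=0$ we verify Rakhmanov's solution [13]. Let $\nu_s$ be the arcsine law on $[-\sqrt{1-s^2},\sqrt{1-s^2}]$. The measure $2\int_0^\theta\nu_s\,ds$ has density

$$v(t)=\frac2\pi\arcsin\min\Big\{1,\frac\theta{\sqrt{1-t^2}}\Big\}.$$

Each function $\int\log|z-t|\,d\nu_s(t)$ equals its minimum throughout the support of $\nu_s$. For $s\le\theta$, that support contains $\Sigma'=[-\sqrt{1-\theta^2},\sqrt{1-\theta^2}]$. So (6) holds, $\phi_*=2\arcsin\theta$, and $x_\rho(\theta)=\theta^2$.

(ii) Fix $0<y<p$. Take the $(\sqrt y,\log4)$-filter of Proposition 2(c) at degree $\lfloor\lambda k\rfloor$, and the $(y,0)$-filter at degree $k-\lfloor\lambda k\rfloor$. By (4), their product is a $(\theta,\rho)$-filter with $\theta=\lambda\sqrt y+(1-\lambda)y$. It tends to $1$ on $(y,1]$, so $x_\rho(\theta)\le y$. Let $y\uparrow p$.

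(iii) Take the same $(\sqrt y,\log4)$-filter at degree $\lfloor\alpha k\rfloor$. By Lemma 1(i), its norm $\|\cdot\|_{[k]}$ is at most $e^{kI(\alpha)+o(k)}$. It is thus an $(\alpha\sqrt y,\rho)$-filter, and $\Theta_\rho(p)\ge\alpha\sqrt p$.

Conversely, fix $\alpha<\alpha_1<\alpha_2<1$. For $s\in\Sigma$, the bound $v\le1$ gives

$$Q(s)\le g(s)=\int\log|1-s/t|\,v(t)\,dt\le2\int_0^\theta\log(1+1/t)\,dt .$$

Hence $\Sigma\subset[-\alpha_1,\alpha_1]$ for small $\theta$. By the minimum principle, $g$ is at least $2\theta$ times the Green function of the complement of this interval, with pole at infinity. So $g(i\eta)\ge2\theta\operatorname{arsinh}(\eta/\alpha_1)$, and $\phi_*\ge2\theta/\alpha_1$. It follows that $x_\rho(\theta)\ge(\theta/\alpha_2)^2$ for small $\theta$. Thus $\Theta_\rho(p)\le\alpha_2\sqrt p$ for small $p$. ∎

### 3.4 Optimal bias adjustment

The threshold determines the minimax risk. This is our main result.

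**Proposition 3.** Under Assumptions 1–3 and Model 1,

$$\lim_{k\to\infty}k^\gamma\mathcal R^*=C_\rho:=\int_0^1p\,a(p)\,\Theta_\rho(p)^{-\gamma}f(p)\,dp .$$

Moreover, $C_\rho<C_0$ for every $\rho>0$, and

$$C_\rho\ge C_\infty=\int_0^1a(p)\,p^{1-\gamma/2}f(p)\,dp,$$

with equality if and only if $\rho\ge\log4$. Consequently, $\mathcal R(\hat\Delta_{\rm last})/\mathcal R^*\to1$ if and only if $\rho=0$, while $\liminf\mathcal R(\hat\Delta_{\rm jack})/\mathcal R^*>1$ for every $\rho$.

*Proof.* The comparisons follow from the limit, Lemma 3 and Proposition 1. To prove the limit, fix an integer $r\ge2$ and $\epsilon\in(0,1)$. Put $\theta_i=i/r$, and let $z_i=x_\rho(\theta_i)$ for $0<i<r$, with $z_0=0$ and $z_r=1$. Then

$$\theta_i\le\Theta_\rho(p)\le\theta_{i+1}\quad\text{whenever }z_i<p<z_{i+1}.\tag{9}$$

*Lower bound.* Let $m_i=\lfloor\theta_ik\rfloor+1$. Put $y_i=(1-\epsilon)z_i$ for $1\le i<r$, and $y_r=1$. By Proposition 2(a) and Lemma 1(ii), there is $\sigma>0$ such that for large $k$, all $1\le i<r$ and all $P\in\mathcal P_{m_i,k}$,

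$$\Big|\int_0^{y_i}Paf\Big|\le e^{-\sigma k}\Big\{\int_0^1|P|af+e^{-\rho k/2}\|P\|_{[k]}\Big\}.$$

Embed $\mathcal P_{m_i,k}$ in $L^1(af)\oplus\ell^\infty(\{m_i,\dots,k\})$, with the sum norm, by $P\mapsto(P,e^{-\rho k/2}\beta)$. The Hahn–Banach theorem gives a function $\psi_i$ and numbers $e_{in}$ such that

$$\int_0^{y_i}Paf=\int_0^1\psi_iPaf+e^{-\rho k/2}\sum_ne_{in}\beta_n,\qquad|\psi_i|\le e^{-\sigma k},\quad\sum_n|e_{in}|\le e^{-\sigma k}.$$

Set $F_i=(1_{[0,y_i]}-\psi_i)/(1+e^{-\sigma k})$ for $i<r$, and $F_r=1$. Then $|F_i|\le1$, $F_i\to1_{[0,y_i]}$ uniformly, and

$$\Big|\int_0^1F_i\,b_{n,k}\,af\Big|\le e^{-\sigma k-\rho k/2}\qquad(m_i\le n\le k).\tag{10}$$

For $i=r$ this condition is empty.

Let $s_i=(k\theta_i)^{-\gamma}-(k\theta_{i+1})^{-\gamma}$ for $1\le i<r$, and $s_r=k^{-\gamma}$. We define two populations, labelled $\pm$. In both, $c(t)=0$. Each user draws signs $W\in\{-1,1\}^r$ with

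$$P^\pm(W=w\mid p)=2^{-r}\Big\{1\pm r\,a(p)\sum_{i=1}^rs_iF_i(p)w_i\Big\},$$

which is a probability distribution for large $k$. The effects are $V_j=r^{-1}\sum_{i:m_i\le j}W_i$. Then $|V_j|\le1$, and

$$\tau_j^\pm=\pm a\sum_{i:m_i\le j}s_iF_i,\qquad\tau^\pm=\pm a\sum_{i=1}^rs_iF_i .$$

For $j>k$ we have $\tau_j^\pm=\tau^\pm$. For $j\le k$, let $i$ be the least index with $m_i>j$. Then $j\le k\theta_i$, so $|\tau_j^\pm-\tau^\pm|\le a\,(k\theta_i)^{-\gamma}\le a\,j^{-\gamma}$. Both populations therefore belong to Model 1.

The control arms have the same law. Given $S$, the visit pattern is uniform and independent of $(p,W)$. A treated user's record can thus be simulated from $S$ and $(W_i)_{m_i\le S}$. For $S=n\ge1$, these variables have probability

$$\frac{2^{-\#\{i:\,m_i\le n\}}}{1-\pi_0}\Big\{\pi_n\pm r\sum_{i:m_i\le n}s_iw_i\int_0^1F_i\,b_{n,k}\,af\Big\}.$$

Since $\|b_{n,k}\|_\infty\ge1/(k+1)$, Lemma 1(ii) gives $\min_n\pi_n\ge e^{-o(k)}$. By (10), the $\chi^2$-divergence per user is $O(e^{-\sigma k-\rho k})=o(1/N)$. For $\rho=\infty$ it is exactly zero. In either case, the total variation distance between the two experiments tends to zero.

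The two estimands are $\pm\Delta^+$, where $\Delta^+=\int p\,\tau^+f$. Le Cam's two-point bound gives $\mathcal R^*\ge(1-o(1))|\Delta^+|$. Letting $k\to\infty$ and then $\epsilon\to0$, and using (9), we obtain

$$\liminf k^\gamma\mathcal R^*\ge\sum_{i=1}^r\theta_i^{-\gamma}\int_{z_{i-1}}^{z_i}p\,af\ge\int_0^1p\,a\,(\Theta_\rho+1/r)^{-\gamma}f .$$

The right side increases to $C_\rho$ as $r\to\infty$.

*Upper bound.* For $\rho=0$, use Proposition 1. Otherwise put $\rho'=\min(\rho,\log4)$, $l=\lceil\epsilon k\rceil$ and $d=k-l$. For $1\le i<r$, let $A^{(i)}$ be the degree-$d$ member of the $(\theta_i,\rho')$-filter in Proposition 2(c). Put $A^{(r)}=0$. Choose integers $j_i\sim\theta_id$ such that $A^{(i)}$ and $A^{(i+1)}$ lie in $\mathcal P_{j_i,d}$. The estimator is computed in three steps.

1. Form the following list of pairs $(j,P)$:
$$\big(j_i,\ p\,(A^{(i)}-A^{(i+1)})\big)\ \ (1\le i<r),\qquad\big(j,\ p\,(1-A^{(1)})\,b_{j-1,l-1}\big)\ \ (1\le j\le l).$$
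2. For each pair, write $P=\sum_n\beta_nb_{n,k}$. Give each user the score $\beta_S$ times the outcome at visit $j$, or zero if $S<j$. Let $\tilde\Delta$ be the difference in mean scores between arms, summed over the list.
3. Return $\hat\Delta=(1-\hat\pi_1)\tilde\Delta$, where $\hat\pi_1$ is the fraction of control users with $S=1$.

Each listed $P$ lies in $\mathcal P_{j,k}$, and the listed polynomials sum to $p$. By (3),

$$|(1-\pi_0)E\tilde\Delta-\Delta|=\Big|\sum_{(j,P)}\int P(\tau_j-\tau)f\Big|\le\mathcal B:=\sum_{(j,P)}j^{-\gamma}\int|P|af .$$

Each score has second moment at most $16\|P\|_{[k]}^2$. By (4),

$$E|\tilde\Delta-E\tilde\Delta|\le8N^{-1/2}\sum_{(j,P)}\|P\|_{[k]}\le e^{-\epsilon\rho'k/2+o(k)} .$$

Also $\hat\pi_1=\pi_0+O_1(\varepsilon_k)$ by Remark 1. Therefore $\mathcal R(\hat\Delta)\le(1+o(1))\mathcal B+o(k^{-\gamma})$.

By Proposition 2(b) and (c), $A^{(i)}\to1_{(z_i,1]}$ boundedly and almost everywhere. Using (2) with $t=l$ and dominated convergence,

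$$\limsup k^\gamma\mathcal B\le(1-\epsilon)^{-\gamma}\sum_{i=1}^{r-1}\theta_i^{-\gamma}\int_{z_i}^{z_{i+1}}p\,af+2\epsilon^{-\gamma}\int_0^{z_1}p^{1-\gamma}af .$$

Let $r\to\infty$. The last term vanishes because $z_1\le1/r$. On $(z_i,z_{i+1})$ with $i\ge1$, (9) gives $\theta_i\ge\Theta_\rho(p)/2\ge p/2$ and $|\theta_i-\Theta_\rho(p)|\le1/r$. So the sum tends to $C_\rho$ by dominated convergence. Finally, let $\epsilon\to0$. ∎

**Remark 2.** The lower bound holds with $f,a,\gamma$ known. The estimators in the upper bound use only $\rho$ and the tuning parameters $r$ and $\epsilon$.

### 3.5 Examples

Consider Example 2 of [1], reading their $U_u(t)$ as the number of visits through day $t$. It has $f=1$ and $V_j=p+p/(10j)$, so it belongs to Model 1 with $\gamma=1$ and $a(p)=p/10$. For this class and $N\gg k^2$, our results give the following risks.

| Estimator | Asymptotic risk |
|---|---|
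| Day-averaged jackknife of [1] | $(\log k)/(20k)$ |
| Last-day jackknife | $1/(20k)$ |
| Best possible, $\log N=o(k)$ | $1/(20k)$ |
| Best possible, $N\ge4^k$ | $1/(25k)$ |

The first two values are attained in that very example, since it has $D_t-\Delta=B_t$. The simulations in [1] are consistent with averaging leaving novelty uncorrected. Adding novelty raises their reported bias by $0.0153$ for the unadjusted estimator and by $0.0154$ for the jackknife.

The gain from a large sample can be much greater. If $f$ and $a$ are constant, then $C_0/C_\infty=(2-\gamma/2)/(2-\gamma)$. This equals $3/2$ at $\gamma=1$ and is unbounded as $\gamma\uparrow2$.

## 4 Concluding Remarks

Under Assumptions 1–3 and Model 1, we found the exact asymptotic cost of heavy-user bias and novelty together. Deleting the last day is optimal for subexponential samples. Exponential samples allow a strict improvement, which stops at the square-root law. The exponential scale is a realistic one: $k=14$ and $N=10^6$ give $k^{-1}\log N\approx0.99$, compared with $\log4\approx1.39$. Our results are asymptotic, however, and we do not claim that the estimator of Section 3.4 performs well at $k=14$.

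The lower bound depends on the breadth of Model 1. It allows dependence among a user's outcomes and assumes nothing about the novelty curve beyond its envelope. A parametric curve, or side information about $p$, could permit smaller errors. It would be useful to treat monotone novelty curves, the range $\gamma\ge2$, and treatments that change how often users visit.
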